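# Computational Limits of Imitation-Regularized Offline Learning with Linear-Score Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much policy improvement can be extracted from logged contextual bandit data in polynomial time. Ma, Wang and Narayanaswamy (2019) proposed a logarithmic policy improvement lower bound (PIL), regularized by an imitation loss (IML) whose exponential is the imitation perplexity. We determine how far their guarantee can be improved when the comparators are log-linear and the learner outputs a *simple* policy. This means a mixture of rules that each use a bounded number of linear threshold tests, such as a softmax or greedy policy. Our lower bounds assume NP ⊄ BPP.

Under uniform logging over $K$ actions, the optimal polynomial-time regret against comparators of perplexity at most $P$ is exactly $(1-1/K)(1-1/P)$, apart from sampling error. We then consider continuous objectives that are first-order exact at the logging policy and penalize small probabilities subquadratically in their logarithm. Among those that depend only on the reward and the importance weight, the logarithmic PIL is the pointwise largest that can be attained for all logging policies. Among regularized values, the smallest sufficient regularizer is half the mean absolute deviation of the per-action imitation loss.

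## 1 Introduction

Offline policy learning usually follows one of two routes. Inverse probability weighted estimation (IPWE) estimates the improvement of a policy $\pi$ over the logging policy $\mu$ by averaging $r(w-1)$, where $w=\pi/\mu$. Reward-weighted cross-entropy (CE) instead maximizes the average of $r\log w$. Ma, Wang and Narayanaswamy [16] justified CE by noting that this quantity, PIL, is a lower bound on the improvement. They proved that CE improves on $\mu$ by nearly the largest PIL in the policy class.

That guarantee can be loose. For rewards in $[0,1]$, it may lose as much as the imitation loss $\mathrm{IML}(\pi)=\mathbb E\,\mathrm{KL}(\mu\|\pi)$. When probabilities are logged, tighter objectives are available, including clipped IPWE and the hybrid $\mathrm{PIL}_\mu$ of [16]. Objectives based on IPWE can have many local maxima [1, 5]. This leaves open whether a better algorithm could attain them, or could attain something slightly tighter than the logarithm.

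In this paper, we answer these questions for log-linear comparators and learners with simple outputs (Section 2). All impossibility statements concern such learners and assume NP ⊄ BPP. They hold even when the logging policy is known, realizable and bounded away from zero.

First, we find the exact regret as a function of the perplexity $\mathrm{PPL}=e^{\mathrm{IML}}$, which [16] used as a diagnostic. CE has regret at most $1-1/\mathrm{PPL}$. Under uniform logging, a hinge loss reduces this bound to $(1-1/K)(1-1/\mathrm{PPL})$ (Theorem 1). Any further constant gain is NP-hard, for every $K$ and every perplexity above one (Theorem 2). For example, take two actions and a uniform logger of value $1/2$. A policy of perplexity 2 may have value $0.749$, while it is NP-hard to find a simple policy of value $0.501$.

Second, we classify the attainable objectives, under first-order exactness and a growth condition. An attainable objective must lie below the policy gradient linearization at every point (Theorem 3). This makes the logarithm the largest attainable function of reward and weight (Theorem 4 and Table 1). It also identifies the weakest sufficient regularizer (Theorem 5).

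**Table 1:** Objectives attainable for all logging policies by efficient simple learners, assuming NP ⊄ BPP. Here $\lambda\ge0$.

| Objective | Attainable |
|---|---|
| $r\log w$, minus $\lambda\,\mathrm{IML}$ | always |
| $\mathrm{PIL}_\mu$, minus $\lambda\,\mathrm{IML}$ | iff $\lambda\ge1$ |
| IPWE, unclipped or clipped at a level above 1, minus $\lambda\,\mathrm{IML}$ | iff $\lambda\ge1$ |
| IPWE, minus $\lambda\chi^2(\pi\Vert\mu)$ or $\lambda\,\mathrm{KL}(\pi\Vert\mu)$ | never |
| $r(w^\alpha-1)/\alpha$, for $0<\alpha\le1$ | never |

Related work is in Appendix A, and proofs are in Appendices B–E.

## 2 Offline learning objectives and learners

There are $K\ge2$ actions. Nature draws a context $x$ and a reward vector $r\in[0,1]^K$. The logger draws an action $a$ from a positive probability vector $\mu=\mu(\cdot\mid x)$, independently of $r$ given $x$. Each example records $a$, $r_a$, the whole vector $\mu$, and features $\phi(x,1),\dots,\phi(x,K)$ in the unit ball of $\mathbb R^d$. The value of a policy is $V(\pi)=\mathbb E[r\cdot\pi]$. We make no assumption on how rewards depend on features.

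**Log-linear comparators.** A score vector $s\in\mathbb R^K$ defines
$$\pi(s)_a=\frac{\mu_ae^{s_a}}{\sum_b\mu_be^{s_b}}.$$
The policy $\pi_\theta$ uses $s_a=\theta^\top\phi(x,a)$, and the comparators are those with $\|\theta\|\le B$. For a uniform logger this is the usual softmax class.

**Imitation loss.** Write $w_a=\pi_a/\mu_a$ and $\ell(w)=w-1-\log w\ge0$. Then
$$\mathrm{KL}:=\mathrm{KL}(\mu\|\pi)=\sum_a\mu_a\ell(w_a),\qquad \mathrm{IML}(\pi)=\mathbb E\,\mathrm{KL},\qquad \mathrm{PPL}(\pi)=e^{\mathrm{IML}(\pi)}.$$

**The linearized policy** is the first-order expansion of $\pi(s)$ at $s=0$:
$$u(s)_a=\mu_a(1+s_a-\mu\cdot s)=\mu_a(1+\log w_a+\mathrm{KL}).\tag{1}$$
Its entries sum to one but may be negative.

**Simple policies.** A deterministic rule is *$m$-simple* if its action is a function of the signs of $m$ affine functions of $(\phi(x,1),\dots,\phi(x,K))$. A policy is $m$-simple if it is a possibly infinite mixture of such rules. The mixture may depend on the vector $\mu$, but not otherwise on the context. The coefficients need not be bounded.

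Greedy linear policies are $K^2$-simple. So are softmax policies, since they are greedy after adding Gumbel noise. For suitable $m$, the definition also covers bounded-size trees with linear splits, and bounded-size ReLU networks with a softmax or greedy output.

**An efficient simple learner** receives $B$, an accuracy $\epsilon$, and i.i.d. examples. For fixed $K$, it runs in randomized time polynomial in $d$, $B$, $1/\epsilon$ and the bit length of an example. It returns an $m$-simple policy that can be sampled in polynomial time. The number $m$ may depend on $K$ and $\epsilon$ only.

## 3 The price of imitation perplexity

### 3.1 Two convex methods

The **CE learner** maximizes $\mathbb E[r_a\log w_a]$ over $\theta$ and returns $\hat\pi_{\rm CE}=\pi_{\hat\theta}$. The **hinge learner**, adapted from [9, 14], minimizes
$$H(\theta)=\mathbb E\bigl[(1-r_a)(1+s_a-\mu\cdot s)_+\bigr]$$
and returns the policy $\hat\pi_{\rm H}$ proportional to the positive part of $u(s)$. This policy is $K^2$-simple, because it plays $\arg\max_a u(s)_a/E_a$ for independent standard exponentials $E_a$. Both learners use one pass of averaged stochastic gradient descent on $n$ examples.

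**Theorem 1 (Perplexity regret bounds).** *For every $\|\theta\|\le B$,*
$$V(\pi_\theta)-\mathbb EV(\hat\pi_{\rm CE})\le 1-\frac1{\mathrm{PPL}(\pi_\theta)}+\frac{2B}{\sqrt n}.$$
*If all logging probabilities are at least $\kappa\ge0$, then*
$$V(\pi_\theta)-\mathbb EV(\hat\pi_{\rm H})\le(1-\kappa)\Bigl(1-\frac1{\mathrm{PPL}(\pi_\theta)}\Bigr)+\frac{2B}{\sqrt n}.$$

Neither learner needs to know the comparator's perplexity.

### 3.2 A matching lower bound

An *explicit instance* is a finitely supported distribution listed with rational entries, together with $B$ in unary.

**Theorem 2 (Exact computational price).** *Fix $K\ge2$, $P>1$, $m\ge1$ and $\eta>0$. For explicit instances with uniform logging, it is NP-hard to distinguish the following cases.*

- *Yes: some $\|\theta\|\le B$ has $\mathrm{PPL}(\pi_\theta)\le P$ and $V(\pi_\theta)\ge V(\mu)+(1-1/K)(1-1/P)-\eta$.*
- *No: every $m$-simple policy has value at most $V(\mu)+\eta$.*

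*Consequently, let $c<(1-1/K)(1-1/P)$. Unless NP ⊆ BPP, no efficient simple learner guarantees expected regret $c+\epsilon$ under uniform logging against all comparators of perplexity at most $P$.*

This matches Theorem 1 with $\kappa=1/K$. In the hard instances, the comparator almost always gives the rewarding action a moderate positive score. On rare occasions it gives that action a very negative score, so that the mean score is zero. These occasions cost almost no reward, but they cancel the policy gradient. Still rarer jumps hide the rewarding action from the second moments, at negligible cost in IML. A reduction then shows that simple learners cannot exploit the remaining information.

## 4 Which objectives can be attained

An *objective* is a continuous function $F(\mu,r,\pi)$ of a reward vector and two positive probability vectors. It is *admissible* if the following hold for each fixed $\mu$ and $r$.

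- **First-order exactness:** $F=r\cdot(\pi-\mu)+o(\|\pi-\mu\|)$ as $\pi\to\mu$.
- **Subquadratic penalty:** $F\ge-o(\log^2\min_a\pi_a)$ as $\min_a\pi_a\to0$.

All objectives in Table 1 are admissible. We call $F$ *attainable* if, for each $K$, some efficient simple learner guarantees on every instance that
$$\mathbb EV(\hat\pi)-V(\mu)\ \ge\ \max_{\|\theta\|\le B}\mathbb E\,F(\mu,r,\pi_\theta)-\epsilon.\tag{2}$$
This is the form of the statistical learning bound in [16]. The learner need not maximize $F$, and its own output is not charged any regularization penalty.

**Theorem 3 (Tangent criterion).** *Assume NP ⊄ BPP. Every admissible, attainable objective satisfies*
$$F(\mu,r,\pi(s))\le r\cdot(u(s)-\mu)\qquad\text{for all }\mu,r,s.\tag{3}$$
*For a given rational $\mu$, (3) already follows from attainability on instances whose logging vector always equals $\mu$.*

### 4.1 The largest policy improvement bound

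**Theorem 4 (Optimality of PIL).** *Assume NP ⊄ BPP. Let $G:[0,1]\times(0,\infty)\to\mathbb R$ be continuous. Suppose that, for each $r$, $G(r,w)=r(w-1)+o(|w-1|)$ as $w\to1$, and $G(r,w)\ge-o(\log^2w)$ as $w\to0$. Then $F=\sum_a\mu_aG(r_a,w_a)$ is attainable if and only if*
$$G(r,w)\le r\log w\qquad\text{for all }r,w.$$
*If this inequality fails at one point, then (2) is impossible already for two actions and one fixed positive logging vector.*

For example, $\mathrm{PIL}_\mu$ uses $r(w-1)$ for $w<1$ and $r\log w$ otherwise. Subtracting $\lambda\,\mathrm{IML}$ gives
$$G(r,w)=r\log w+\bigl(r\mathbf 1_{\{w<1\}}-\lambda\bigr)\ell(w),$$
so the criterion is $\lambda\ge1$. The IPWE row of Table 1 follows in the same way from $w-1=\log w+\ell(w)$. The last two rows fail because their $G$ stays bounded as $w\to0$.

### 4.2 The smallest imitation regularizer

A regularizer may depend on the entire logging vector. Define
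$$\Omega^*(\mu,\pi)=\frac12\sum_a\mu_a\bigl|\ell(w_a)-\mathrm{KL}\bigr|.$$
IML uses the mean of $\ell(w_a)$, whereas $\Omega^*$ is half its mean absolute deviation.

**Theorem 5 (Optimal regularizer).** *Assume NP ⊄ BPP. An admissible objective $F=r\cdot(\pi-\mu)-\Omega(\mu,\pi)$ is attainable if and only if $\Omega\ge\Omega^*$ pointwise. In that case the hinge learner attains it.*

*The equivalence also holds separately for each fixed rational logging vector $\mu$. There, $\Omega=\lambda\,\mathrm{KL}$ suffices exactly when $\lambda\ge1-\min_a\mu_a$.*

## 5 Discussion and conclusion

*Is the obstacle statistical?* No. In Theorem 2, all importance weights are at most $K$. Exhaustive IPWE search over a net of softmax policies reaches any accuracy with polynomially many examples. The regret comes from limited computation.

*Does the choice of imitation loss matter?* Yes. IML and the $\chi^2$ penalty agree to second order up to scale, as [16] observed. Yet IML with weight one makes IPWE attainable, and no weight on $\chi^2$ does. This is a worst-case statement. It does not conflict with the experimental success of smaller weights in [16].

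*What remains open?* Our lower bounds do not cover unrestricted outputs, such as networks whose size grows with $d$. We have not determined the exact regret curve for nonuniform loggers. We also do not classify inadmissible objectives, such as those with quadratic score penalties.

## A Related work

Logarithmic lower bounds on reward go back to Dayan and Hinton [7] and were applied to logged recommendations in [15, 16]. Our CE bound combines the variational form of their Jensen inequality with the probability gap argument of [16]. Chen et al. [5] and Aouali and Sakhi [1] show that expected-reward objectives have poor optimization landscapes, and propose convex alternatives. Their results obstruct local search, whereas ours apply to any polynomial-time procedure with a simple output.

The multiclass hinge loss is due to [14]. Foster and Krishnamurthy [9] used it for bandits, with the same rule for turning scores into probabilities. We center the scores under $\mu$ and relate the loss to perplexity. Ben-David et al. [2] proved that the hinge loss is essentially optimal among convex losses for a margin-error guarantee.

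The endpoint $K=2$, $P\to\infty$ of Theorem 2 corresponds to the known hardness of weakly learning noisy halfspaces [8, 10]. That endpoint is also known for polynomial threshold outputs [3], and for unrestricted outputs under an average-case assumption [6]. Those theorems do not control the size of the scores on misclassified examples, so they give no bound at a prescribed finite perplexity. To our knowledge, the exact curve and the two classifications are new.

Our reduction uses smooth label cover [11, 12] and folding over a subspace [11, 13]. Its central limit test and decoding follow [4, 11]. We make their decoding scale-free, and add a covariance-matching step that plants arbitrary mean-zero score distributions at negligible cost.

## B Connections between the convex objectives and perplexity

**Proof of Theorem 1.** Both per-example losses are convex and 2-Lipschitz in $\theta$. Averaged stochastic gradient descent therefore has expected excess loss at most $\epsilon_n=2B/\sqrt n$ relative to the ball of radius $B$ [17, Theorem 14.8].

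Fix a comparator $\pi=\pi_\theta$, with scores $s$ and weights $w$. For $t\in(0,1]$, put
$$g_a=t\,\ell(w_a/t)=w_a-t-t\log(w_a/t)\ge0,$$
$$\bar g=\sum_a\mu_ag_a=1-t+t\log t+t\,\mathrm{KL}.$$
The choice $t=1/\mathrm{PPL}(\pi)$ gives
$$\mathbb E\bar g=1-1/\mathrm{PPL}(\pi).\tag{4}$$

*CE learner.* Its weights satisfy $\hat w_a\ge t+t\log(\hat w_a/t)$. Taking expectations over the training sample and a fresh example,
$$\begin{aligned}
\mathbb EV(\hat\pi_{\rm CE})&\ge\mathbb E\bigl[r_a\bigl(t+t\log(\hat w_a/t)\bigr)\bigr]\\
&\ge\mathbb E\bigl[r_a\bigl(t+t\log(w_a/t)\bigr)\bigr]-\epsilon_n\\
&=V(\pi)-\mathbb E[r_ag_a]-\epsilon_n\ \ge\ V(\pi)-\mathbb E\bar g-\epsilon_n.
\end{aligned}$$
Now apply (4).

*Hinge learner.* We have $H(\theta)=\mathbb E\sum_a(1-r_a)(u(s)_a)_+$. The positive parts of $u$ sum to at least one, so $1-V(\hat\pi_{\rm H})\le H(\hat\theta)$. Compare $\hat\theta$ with $t\theta$, which lies in the ball. Since $(u_a)_+\le\pi_a+(u_a-\pi_a)_+$,
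$$V(\pi)-\mathbb EV(\hat\pi_{\rm H})\le\mathbb E\sum_a\bigl(u(ts)_a-\pi_a\bigr)_++\epsilon_n.\tag{5}$$
By (1),
$$u(ts)_a-\pi_a=\mu_a(1+t\log w_a+t\,\mathrm{KL}-w_a)=\mu_a(\bar g-g_a).\tag{6}$$
These differences sum to zero, so at least one is nonpositive. Each is at most $\mu_a\bar g$. Hence
$$\sum_a\bigl(u(ts)_a-\pi_a\bigr)_+\le(1-\min_a\mu_a)\,\bar g.\tag{7}$$
Combining (4), (5) and (7) proves the second bound. ∎

## C Hardness from mean-zero scores

We use one external hardness result.

**Smooth label cover** ([11], as stated in [4, Theorem 2.1]). An instance is a regular graph $(U,E)$ with a map $\rho_{ev}:[L]\to[L']$ for each edge $e$ and endpoint $v$. A labeling $(i_v)_{v\in U}$ satisfies $e=vv'$ if $\rho_{ev}(i_v)=\rho_{ev'}(i_{v'})$.

For all $\zeta,\gamma>0$, there are constants $L,L'$, and a constant $q$ depending only on $\zeta$, with the following property. It is NP-hard to distinguish fully satisfiable instances (Yes) from instances where every labeling satisfies less than a $\zeta$ fraction of the edges (No). Moreover, the instances satisfy:

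1. For each $v$ and $i\ne j$, at most a $\gamma$ fraction of the edges at $v$ have $\rho_{ev}(i)=\rho_{ev}(j)$.
2. Every fiber of every $\rho_{ev}$ has at most $q$ elements.
3. Any set of $\delta|U|$ vertices contains at least $\delta^2|E|/2$ edges.

**Lemma 6 (Planting scores).** *Fix a positive rational $\mu$ and a type $y$ drawn uniformly from a finite set. For each type, fix a rational reward vector $r^y$ and a mean-zero random vector $S_y\in\mathbb R^K$ with finite rational support and rational probabilities. Suppose all coordinates of $\mathbb E\,r^y$ are equal. Fix finitely many functions $f_j(y,s)$ such that*
$$\liminf_{\|s\|\to\infty}f_j(y,s)/\|s\|^2\ge0.$$
*For every $m$ and $\eta>0$, it is NP-hard to distinguish the following cases, among explicit instances with logging vector $\mu$, uniform latent type $y$ and rewards $r^y$.*

- *Yes: the scores $s$ of some $\|\theta\|\le B$ satisfy $\mathbb Ef_j(y,s)\ge\mathbb Ef_j(y,S_y)-\eta$ for all $j$.*
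- *No: every $m$-simple policy has value at most $V(\mu)+\eta$.*

**Proof.**

*Step 1: Match the covariances.* Choose a positive integer $\sigma$ large enough that every $C_y=\sigma^2I-\mathrm{Cov}(S_y)$ is diagonally dominant with nonnegative diagonal. Then
$$C_y=\sum_h c_{y,h}\,hh^\top,$$
where $h$ ranges over the vectors $e_a$ and $e_a\pm e_b$ with $a<b$, and the coefficients are nonnegative rationals.

For a large integer $T$, let $N_y$ equal each of $\pm Th$ with probability $c_{y,h}/(2T^2)$, and zero otherwise. Take $N_y$ independent of $S_y$. Then $Z_y=S_y+N_y$ has mean zero and covariance $\sigma^2I$ for every $y$.

The event $N_y\ne0$ has probability $O(T^{-2})$. On this event $\|Z_y\|=\Theta(T)$, so $f_j(y,Z_y)\ge-o(T^2)$. We may therefore fix $T$ such that
$$\mathbb Ef_j(y,Z_y)\ge\mathbb Ef_j(y,S_y)-\eta\qquad\text{for all }j.\tag{8}$$

*Step 2: Spread-out tests cannot detect the type.* Call an affine form $c+\sum_i\beta_i\cdot z_i$, with $\beta_i,z_i\in\mathbb R^K$, *$\tau$-regular* if
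$$\max_i\|\beta_i\|^2\le\tau^2\sum_i\|\beta_i\|^2.$$
Let the $z_i$ be independent copies of $Z_y$. We claim that there is $\tau>0$, independent of the number of variables, with the following property. For any $m$ $\tau$-regular forms, the laws of their sign vector under any two types are within total variation distance $\eta/2$.

Suppose not, and take counterexamples with $\tau\to0$. Discard constant forms, and scale the others to have variance one. Their covariance matrix does not depend on the type. Pass to a subsequence on which the two types and the number of forms are fixed, the covariance matrix converges to some $\Gamma$, and the constant terms converge in $[-\infty,\infty]$.

The linear parts are sums of independent centered terms that are uniformly $O(\tau)$. By the Lindeberg–Feller theorem, they converge jointly to $N(0,\Gamma)$ under both types. Each limiting coordinate is standard normal and so has no atom at its threshold. Thus the two sign vectors have the same limiting law, a contradiction.

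*Step 3: In the No case, folded vectors are spread out.* Put $\delta=\eta/(2mK)$. Take a label cover instance with
$$\zeta=\frac{\delta^2\tau^4}{64},\qquad\gamma=\frac{\delta^2\tau^4}{1024\,q^4}.$$
Let $\mathcal H\subseteq\mathbb R^{U\times[L]}$ be the subspace of vectors $b$ such that, for every edge $e=vv'$ and every $j\in[L']$,
$$\sum_{i\in\rho_{ev}^{-1}(j)}b_{v,i}=\sum_{i\in\rho_{ev'}^{-1}(j)}b_{v',i}.\tag{9}$$
Call $v$ *spiky* for $b$ if $\|b_v\|_\infty>\tau\|b_v\|$. We claim that, in the No case, each $b\in\mathcal H$ has fewer than $\delta|U|$ spiky vertices.

Suppose otherwise. For spiky $v$, define
$$I_v=\Bigl\{i:|b_{v,i}|\ge\frac{\tau\|b_v\|}{2}\Bigr\},\qquad J_v=\Bigl\{i:|b_{v,i}|\ge\frac{\tau\|b_v\|}{4q}\Bigr\}.$$
Then $1\le|I_v|\le4/\tau^2$ and $|J_v|\le16q^2/\tau^2$. Call an edge *good* if both endpoints are spiky and $\rho_{ev}$ is injective on $J_v$ at each endpoint $v$. By properties 1 and 3, the fraction of good edges is at least
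$$\delta^2/2-\gamma(16q^2/\tau^2)^2=\delta^2/4.$$

Take a good edge $e=vv'$ with $\|b_v\|\ge\|b_{v'}\|$. Let $i$ maximize $|b_{v,i}|$, and put $j=\rho_{ev}(i)$. All other members of this fiber lie outside $J_v$. By property 2, the left side of (9) has magnitude greater than $3\tau\|b_v\|/4$, and hence greater than $3\tau\|b_{v'}\|/4$.

On the right side, entries outside $J_{v'}$ contribute at most $\tau\|b_{v'}\|/4$, and at most one entry lies in $J_{v'}$. That entry must therefore exist and belong to $I_{v'}$. So some pair of labels in $I_v\times I_{v'}$ satisfies $e$.

Label each spiky vertex independently and uniformly from $I_v$, and label the others arbitrarily. The expected fraction of satisfied edges is at least $(\delta^2/4)(\tau^4/16)=\zeta$. This contradicts the No case.

*Step 4: Build the bandit instance.* Draw $y$ and $v\in U$ independently and uniformly. Then draw independent copies $z_1,\dots,z_L$ of $Z_y$. The context is $x=(v,z)$, the logging vector is $\mu$, and the reward vector is $r^y$.

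Let $\xi(x,a)\in\mathbb R^{U\times[L]}$ equal $(z_{1,a},\dots,z_{L,a})$ in block $v$ and zero elsewhere. Let $M$ be a constant integer bounding $\|\xi\|$, and let $\Pi$ be the orthogonal projection onto $\mathcal H$. Set
$$\phi(x,a)=\Pi\,\xi(x,a)/M,\qquad B=M|U|.$$
The distribution has $O(|U|)$ atoms, and $\Pi$ is rational and computable in polynomial time. The reduction is therefore polynomial.

In the Yes case, let $b$ be the indicator vector of a satisfying labeling $(i_v)$. Then $b\in\mathcal H$, and $\theta=Mb$ has norm at most $B$. Its score vector is $z_{i_v}$, which has the law of $Z_y$ given $y$. The claim follows from (8).

In the No case, fix a deterministic $m$-simple rule. Each of its tests has the form
$$c+\sum_i\sum_a b^a_{v,i}z_{i,a},\qquad b^1,\dots,b^K\in\mathcal H.$$
By Step 3, all but an $mK\delta=\eta/2$ fraction of the vertices are spiky for none of these $mK$ vectors. At such a vertex every test is $\tau$-regular, since $\sum_a(b^a_{v,i})^2\le\tau^2\sum_a\|b^a_v\|^2$.

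Let $\nu_y$ be the rule's action distribution at such a vertex under type $y$, and fix a reference type $y_0$. By Step 2,
$$\mathbb E_y[r^y\cdot\nu_y]\le\mathbb E_y[r^y]\cdot\nu_{y_0}+\eta/2=V(\mu)+\eta/2.$$
The remaining vertices add at most $\eta/2$. The bound extends to mixtures because value is linear in the policy. ∎

**From gaps to learners.** Suppose an efficient simple learner has expected improvement at least $\Delta/2$ on Yes instances, for a constant $\Delta>0$. Suppose also that every policy it can output has improvement at most $\Delta/4$ on No instances. Train it on simulated examples, play one fresh round, and repeat $O(\Delta^{-2})$ times. Comparing the average reward with $V(\mu)+3\Delta/8$ separates the two cases with high probability. Hence NP ⊆ BPP.

## D Hardness at a prescribed perplexity

**Proof of Theorem 2.** Let $\mu$ be uniform. Take types $y\in[K]$ with $r^y=e_y$. For rational $h>0$ and $p\in(0,1)$, set
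$$S_y=\begin{cases}h\,e_y&\text{with probability }1-p,\\[2pt]-\dfrac{1-p}{p}\,h\,e_y&\text{with probability }p.\end{cases}$$
This vector has mean zero. Write $P_h=(e^h+K-1)/K$, and note that
$$\mathrm{KL}(\mu\|\pi(s))=\log\Bigl(\frac1K\sum_ae^{s_a}\Bigr)-\mu\cdot s.$$
The linear term has mean zero under $S_y$. The logarithmic term equals $\log P_h$ at the first atom and is negative at the second. Hence
$$\mathbb E\,\mathrm{KL}(\mu\|\pi(S_y))\le\log P_h.$$
Counting only the reward at the first atom gives
$$\mathbb E\,\pi(S_y)_y\ge\frac{e^h}{e^h+K-1}-p=\frac1K+\Bigl(1-\frac1K\Bigr)\Bigl(1-\frac1{P_h}\Bigr)-p.$$

Choose $p\le\eta/3$, and choose $h$ so that $0<1/P_h-1/P\le\eta/3$. Apply Lemma 6 to $f_1(y,s)=\pi(s)_y$ and $f_2(y,s)=-\mathrm{KL}(\mu\|\pi(s))$, which grow at most linearly. With accuracy $\min\{\eta/3,\log(P/P_h)\}$, this gives the two stated cases.

For the consequence, put $\Delta=(1-1/K)(1-1/P)-c$. Take $\epsilon=\eta=\Delta/4$, and let $m$ be the learner's bound at this accuracy. On Yes instances its expected improvement would be at least $\Delta/2$. The last paragraph of Appendix C now applies. ∎

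## E Characterizing the attainable objectives

**Proof of Theorem 3.** Suppose that
$$\alpha:=F(\mu,r,\pi(s))-r\cdot(u(s)-\mu)>0.$$
By continuity, we may take $\mu,r,s$ rational, keeping $\mu$ fixed if it is already rational.

Use two types, with $r^1=r$ and $r^2=\mathbf 1-r$. Put $S_2=0$. Let $S_1$ equal $s$ with rational probability $p$, and $-ps/(1-p)$ otherwise. Both have mean zero. First-order exactness gives $F(\mu,r^2,\mu)=0$ and
$$F\Bigl(\mu,r,\pi\Bigl(-\frac{ps}{1-p}\Bigr)\Bigr)=-\frac p{1-p}\,r\cdot(u(s)-\mu)+o(p).$$
Therefore
$$\Delta:=\mathbb E\,F(\mu,r^y,\pi(S_y))=p\alpha/2+o(p),$$
which is positive for small $p$. Fix such a $p$.

The function $f(y,z)=F(\mu,r^y,\pi(z))$ meets the growth condition of Lemma 6. Indeed, continuity and admissibility give $F\ge-C_\beta-\beta\log^2\min_a\pi_a$ for every $\beta>0$, while $|\log\min_a\pi(z)_a|=O(1+\|z\|)$.

Apply Lemma 6 with $\eta=\Delta/4$. A learner satisfying (2) with $\epsilon=\Delta/4$ has expected improvement at least $\Delta/2$ on Yes instances. This implies NP ⊆ BPP. ∎

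**Proof of Theorem 4.** Suppose $G(r,w)\le r\log w$ everywhere. The CE learner satisfies
$$\mathbb EV(\hat\pi_{\rm CE})-V(\mu)\ge\mathbb E[r_a\log\hat w_a]\ge\max_{\|\theta\|\le B}\mathbb E[r_a\log w_a]-\epsilon_n,$$
so it attains $F$.

Conversely, suppose $G(r_0,w_0)>r_0\log w_0$. The hypotheses on $G$ make $F$ admissible, since $w_a\le1/\mu_a$. For small rational $\kappa>0$, take
$$\mu=(\kappa,1-\kappa),\qquad\pi=(\kappa w_0,1-\kappa w_0),\qquad r=(r_0,0).$$
The second weight is $1+O(\kappa)$, so $F=\kappa G(r_0,w_0)+o(\kappa)$. Also $\mathrm{KL}=O(\kappa)$, so (1) gives
$$r\cdot(u-\mu)=\kappa r_0\log w_0+O(\kappa^2).$$
For small enough $\kappa$, this violates (3). ∎

**Proof of Theorem 5.** Equation (6) at $t=1$ reads $\pi_a-u_a=\mu_a(\ell(w_a)-\mathrm{KL})$. These differences sum to zero, so
$$\Omega^*=\sum_a(u_a-\pi_a)_+=\max_{r\in[0,1]^K}r\cdot(\pi-u).$$
Thus (3) holds for all $r$ exactly when $\Omega\ge\Omega^*$, which proves necessity. Inequality (5) at $t=1$ proves sufficiency. Both arguments also apply to a fixed rational $\mu$.

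By (7) at $t=1$, we have $0\le\Omega^*\le(1-\min_a\mu_a)\,\mathrm{KL}$. In particular, $\Omega^*$ itself defines an admissible objective. To see that the constant is sharp, let $a$ minimize $\mu_a$ and take $s=-Te_a$. As $T\to\infty$,
$$\mathrm{KL}=\mu_aT+O(1),\qquad\Omega^*\ge\pi_a-u_a\ge\mu_a(1-\mu_a)T-1.$$
Hence $\sup_{\pi\ne\mu}\Omega^*/\mathrm{KL}=1-\min_a\mu_a$. ∎
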